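\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wG}{\widehat{\Gamma}}
\newcommand{\ws}{\widehat{\sigma}}
\newcommand{\wq}{\widehat{q}}
\newcommand{\wc}{\widehat{c}}
\newcommand{\Uw}{\Upsilon_{\mathrm w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cd}{\stackrel{D}{\longrightarrow}}
\newcommand{\cp}{\stackrel{p}{\longrightarrow}}

\begin{document}

\title{Testing equality of several covariance operators without fourth moments}
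\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Equality of $k$ covariance operators is a statement about second moments, yet the theory of the Hilbert--Schmidt test requires fourth moments. In this paper, we remove that requirement. We give a necessary and sufficient condition for the weighted chi-square limit of the statistic, and we calibrate its studentized version by the largest subsampling quantile over a range of block sizes. With finite fourth moments, the resulting test has the level and the local power of the usual one. It remains asymptotically exact for regularly varying data of index between two and four. A variant keeps its level under a tail condition on the norms alone, which does not imply any limit law. If only a moment of order $r\in(2,4)$ is finite, the sample sizes at which the level is exceeded have upper logarithmic density at most $4/r-1$. No test with root-$n$ power at bounded distributions can improve this constant.
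\end{abstract}

\section{Introduction}

When curves are collected in several groups, one of the first questions is whether the groups vary in the same way, that is, whether their covariance operators coincide. Tests based on principal components were given by Panaretos \textsl{et al.} (2010) and Fremdt \textsl{et al.} (2013), and tests based on distances between operators by Pigoli \textsl{et al.} (2014). For $k$ populations, Boente, Rodriguez and Sued (2014), hereafter BRS, studied the statistic
\[
T_{k,n}=n\sum_{i=2}^k\|\wG_i-\wG_1\|^2 ,
\]
where $\wG_i$ is the $i$-th sample covariance operator, $n$ is the total sample size and the norm is the Hilbert--Schmidt one. They showed that its null limit is a weighted sum of chi-square variables, obtained its limit under root-$n$ alternatives and justified a bootstrap based on the estimated weights. Other calibrations and statistics appear in Paparoditis and Sapatinas (2016), Guo \textsl{et al.} (2019) and, for high-dimensional vectors, Shu and Zhu (2026).

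These limit theories rest on finite fourth moments. The restriction matters in practice: Kokoszka \textsl{et al.} (2019) report tail indices between two and four for intraday return curves. Permutation tests avoid it only if the centred populations share their whole distribution. The robust procedures of Kraus and Panaretos (2012) and Boente \textsl{et al.} (2019) compare other operators.

The closest results without fourth moments assume regular variation. Kokoszka \textsl{et al.} (2019) derived a stable limit for one sample covariance operator, using the theory of Kuelbs and Mandrekar (1974). For a real mean in a stable domain of attraction, the bootstrap fails (Athreya, 1987), while subsampling the studentized statistic works (Politis and Romano, 1994; Romano and Wolf, 1999). Recent extensions of that method, such as Frederiksen \textsl{et al.} (2026) and Blanchet \textsl{et al.} (2026), also rely on the existence of a limit law.

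In this paper, we first determine exactly when the limit theorem of BRS holds after a rescaling. We then go beyond regular variation and construct a test for which no limit law is needed. It has two versions, which differ in one tuning parameter. The first is asymptotically exact in the setting of BRS, with no loss of local power, and also under regular variation. Under a bare moment of order $r\in(2,4)$, it keeps its level outside a set of sample sizes of upper logarithmic density at most $4/r-1$. The second version keeps its level along all sample sizes under a one-sided condition on the tails of the norms, and its power is rate optimal. We also prove that the exceptional sample sizes cannot be avoided and that $4/r-1$ is the best constant. To our knowledge, the results that do not assume a limit law are new even for the comparison of two real variances.

The idea is simple. Without a limit law, subsamples of a given size need not resemble the full sample. However, a bounded sequence of quantiles can set only a few clear records. Thus some smaller sample size usually has a quantile almost as large as the unknown one, and a maximum over block sizes finds it. A moment of order $r$ forces the quantiles to be bounded on a fraction $2-4/r$ of the logarithmic scale.

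Several ingredients are borrowed. Maxima of critical values were used by Andrews and Guggenberger (2009) to handle nuisance parameters. Our normalization is the $K$-function of Klass (1980). Our tail condition is a form of Feller's (1967) stochastic compactness, whose role for real self-normalized sums is known from Gin\'e and Mason (1998) and Griffin (2002). Limit theorems in logarithmic density appear in Berkes and Dehling (1993). The lower bounds hide a rare large value, as in Bahadur and Savage (1956), Dembo and Peres (1994) and Dang \textsl{et al.} (2023).

Section \ref{prel} fixes the notation. Sections \ref{stat} and \ref{alt} deal with the statistic under the null hypothesis and under local alternatives. Section \ref{cal} describes the calibration and contains the main result, Theorem \ref{main}. Its sharpness is shown in Section \ref{sharp}. All proofs are in the Appendix.

\section{Preliminaries and notation}\label{prel}

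Let $\cH$ be a separable Hilbert space and $\cF$ the space of Hilbert--Schmidt operators on $\cH$. We write $\|\cdot\|$ for the norms of $\cH$, $\cF$ and $\cF^{k-1}$. We observe independent samples $X_{i,1},\dots,X_{i,n_i}$ of random elements $X_i$, $1\le i\le k$, with $\E\|X_i\|^2<\infty$, mean $\mu_i$ and covariance operator $\Gamma_i$. Put
\[
U_i=X_i-\mu_i,\qquad Y_i=U_i\otimes U_i-\Gamma_i,\qquad
\wG_i=\frac1{n_i}\sum_{j=1}^{n_i}(X_{i,j}-\overline X_i)\otimes(X_{i,j}-\overline X_i).
\]
We exclude the trivial case in which all the $Y_i$ vanish almost surely.

The vector $(n_1,\dots,n_k)$ is called the design, and $n=\sum_i n_i$. Proportions $\tau_i>0$ with $\sum_i\tau_i=1$ are fixed throughout. Limits as $n\to\infty$ are taken along any sequence of designs with $n_i/n\to\tau_i$. For real $t$, the \emph{design at $t$} is $n_i=\lfloor\tau_it\rfloor$.

Define $A_i:\cF\to\cF^{k-1}$ as follows: $A_1y=(-y,\dots,-y)$ and, for $i\ge2$, $A_iy$ has $y$ in position $i-1$ and zeros elsewhere. Let $\xi_i=A_iY_i/\tau_i$, and let $\xi$ have the law of $\xi_i$ with probability $\tau_i$. If the fourth moments are finite, the covariance operator of $\xi$ is the operator $\Uw$ of BRS. In general, we set
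\[
\Upsilon(x)=\E[\xi\otimes\xi;\|\xi\|\le x],\qquad L(x)=\tr\Upsilon(x),\qquad M(x)=\E[\|\xi\|;\|\xi\|>x].
\]
With $f(z)=\min(z^2,z)$, let
\[
\psi(x)=\E f(\|\xi\|/x)=L(x)/x^2+M(x)/x .
\]
Define $K(t)$ by $t\psi(K(t))=1$ and put $e(t)=K(t)/t$. Since $x\psi(x)$ decreases to zero and $x^2\psi(x)$ increases to $\E\|\xi\|^2$, both in the wide sense,
\begin{equation}\label{mono}
e(t)\downarrow0,\qquad t\,e(t)^2\uparrow\E\|\xi\|^2\le\infty .
\end{equation}
The number $e(n)$ will be the order of the estimation error. We consider three conditions.
\begin{itemize}
\item[\bf G.] $L$ is slowly varying, and the ordered eigenvalues of $\Upsilon(x)/L(x)$ converge as $x\to\infty$ to $\theta_1\ge\theta_2\ge\cdots$, with $\theta_1>0$.
\item[\bf S.] $\P(\|\xi\|>x)$ is regularly varying with index $-\beta$, where $1<\beta<2$, and the law of $\xi/\|\xi\|$ given $\|\xi\|>x$ converges weakly to a probability $\Lambda$.
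\item[\bf F.] $xM(x)=O(L(x))$ as $x\to\infty$.
\end{itemize}
We use Karamata's theory in the following form (Feller, 1971, Section VIII.9). The function $L$ is slowly varying if and only if $x^2\P(\|\xi\|>x)=o(L(x))$, and then $xM(x)=o(L(x))$. Under {\bf S},
\[
L(x)\sim\frac{\beta}{2-\beta}\,x^2\P(\|\xi\|>x),\qquad M(x)\sim\frac{\beta}{\beta-1}\,x\P(\|\xi\|>x).
\]
Hence each of {\bf G} and {\bf S} implies {\bf F}.

\begin{remark}\label{cond}
a) Finite fourth moments imply {\bf G}, with $\theta_\ell$ the eigenvalues of $\Uw/\tr\Uw$.

b) Condition {\bf S} holds if some of the $U_i$ are regularly varying with index $2\beta$ and have asymptotically proportional tails, while the others have tails of smaller order (see Kokoszka \textsl{et al.}, 2019, Proposition 3.2).

c) Condition {\bf F} holds if, for every $i$,
\begin{equation}\label{scalar}
x^2\,\E[\|U_i\|^2;\|U_i\|>x]=O\big(\E[\|U_i\|^4;\|U_i\|\le x]\big).
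\end{equation}
Indeed, $\|Y_i\|$ and $\|U_i\|^2$ differ by at most $\|\Gamma_i\|$. Thus \eqref{scalar} gives $x\E[\|Y_i\|;\|Y_i\|>x]=O(1+\E[\|Y_i\|^2;\|Y_i\|\le x])$, and these bounds can be rescaled and added. For example, \eqref{scalar} holds when $\P(\|U_i\|>x)$ lies between two positive multiples of $x^{-a_i}$ for large $x$, with $a_i>2$. Nothing is assumed about the directions of large observations, or about how the tails of different populations compare.
\end{remark}

\section{The test statistic}\label{stat}

We wish to test $H_0:\Gamma_1=\dots=\Gamma_k$. Put $\Delta=\sum_iA_i\Gamma_i$ and $D=\sum_iA_i\wG_i$. Then $H_0$ reads $\Delta=0$, and $T_{k,n}=n\|D\|^2$. Define
\[
\ws^2=\sum_{i=1}^k\frac1{n_i^2}\sum_{j=1}^{n_i}\big\|A_i\{(X_{i,j}-\overline X_i)\otimes(X_{i,j}-\overline X_i)-\wG_i\}\big\|^2,\qquad
R=\frac{\|D-\Delta\|}{\ws},
\]
with the convention $x/0=\infty$ for $x\ge0$. The number $n\ws^2$ is the trace of the empirical version of $\Uw$. Under $H_0$, the studentized statistic $T_{k,n}/(n\ws^2)$ equals $R^2$.

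For independent standard normal $Z_\ell$, let $Q_\theta=1+\sum_{\ell\ge1}\theta_\ell(Z_\ell^2-1)$. The next result identifies every nondegenerate limit of the rescaled statistic that has a finite mean.

\begin{theorem}\label{iff}
a) Under {\bf G}, $\|D-\Delta\|^2/e(n)^2\cd Q_\theta$ and $\ws/e(n)\cp1$. In particular, $R^2\cd Q_\theta$.

b) Conversely, assume $H_0$. Suppose that, along the designs at $t\to\infty$ and for some constants $b_t>0$, $T_{k,n}/b_t$ converges in law to a nondegenerate variable $Q$ with $\E Q<\infty$. Then {\bf G} holds and $Q$ is distributed as $(\E Q)\,Q_\theta$. The constants can be taken independent of $t$ if and only if $\E\|X_i\|^4<\infty$ for all $i$.
\end{theorem}

The support of $Q_\theta$ starts at $1-\sum_\ell\theta_\ell$. So a rescaled $T_{k,n}$ has a weighted chi-square null limit exactly when {\bf G} holds with $\sum_\ell\theta_\ell=1$. With finite fourth moments, part a) and \eqref{mono} give Corollary 3.1 of BRS.

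For heavier tails, let $\omega_1<\omega_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. Let $\Theta_j$ be i.i.d.\ with law $\Lambda$, independent of the $\omega_j$. The points $\zeta_j=\omega_j^{-1/\beta}\Theta_j$ form a Poisson process, whose intensity we call $\nu$. Put
\[
Z=\lim_{\eps\to0}\Big\{\sum_{\|\zeta_j\|>\eps}\zeta_j-\int_{\|z\|>\eps}z\,d\nu\Big\},\qquad V_\infty^2=\sum_j\|\zeta_j\|^2 .
\]
The following proposition is a studentized $k$-sample form of the limit in Kokoszka \textsl{et al.} (2019). It is obtained by the classical method of LePage \textsl{et al.} (1981).

\begin{proposition}\label{stable}
Under {\bf S}, $R\cd\|Z\|/V_\infty$, and the limit has a continuous distribution function.
\end{proposition}

\begin{remark}\label{fail}
The bootstrap of BRS can fail badly under {\bf S}. Its critical value is the $(1-\alpha)$-quantile of $\sum_\ell\widehat\theta_\ell Z_\ell^2$, where the empirical eigenvalues satisfy $\sum_\ell\widehat\theta_\ell\le n\ws^2$. By Markov's inequality, it rejects whenever $T_{k,n}/(n\ws^2)>1/\alpha$. Take real data, with one population of Pareto type and the others bounded, so that $\Lambda$ is a point mass. As $\beta\downarrow1$, the compensator of the points with $\|\zeta_j\|>1$ has norm $\beta/(\beta-1)\to\infty$. The rest of $Z$, and $V_\infty$, stay bounded in probability. Hence the asymptotic size of that test tends to one as the tail index $2\beta$ decreases to two.
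\end{remark}

\section{Behaviour under local alternatives}\label{alt}

We now let the laws of the $X_i$ depend on $n$. The first scenario has light tails.
\begin{itemize}
\item[\bf L.] The variables $\|U_i\|^4$ are uniformly integrable, the covariance operator of each $\xi_i$ converges in trace norm, that of $\xi$ has a limit $\Uw\ne0$, and $\sqrt n\,\Delta\to\Delta_\infty$.
\end{itemize}
This covers the alternatives in Propositions 4.1 to 4.3 of BRS. In the first two of them, the $U_i$ converge in $L^4$.

The second scenario allows heavy tails. For $B,\delta>0$, let $\cP(B,\delta)$ be the set of $k$-tuples of laws such that
\[
\sum_i\tr\Gamma_i\le B\,e(1),\qquad e(ut)\le B\,u^{-\delta}e(t)\quad\mbox{for all }u,t\ge1 .
\]
Every $k$-tuple satisfying {\bf F} belongs to one of these classes (Lemma \ref{lower}).

\begin{theorem}\label{local}
a) Under {\bf L}, $T_{k,n}\cd\|W+\Delta_\infty\|^2$ and $n\ws^2\cp\tr\Uw$, where $W$ is centred Gaussian with covariance operator $\Uw$.

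b) If the laws stay in a class $\cP(B,\delta)$ and $\|\Delta\|/e(n)\to\infty$, then $T_{k,n}/(n\ws^2)\cp\infty$.
\end{theorem}

The limit in a) is that of BRS and is included for comparison. The rate in b) cannot be improved at any null distribution satisfying {\bf F}.

\begin{proposition}\label{rate}
Fix laws satisfying $H_0$ and {\bf F}, and let $0<\eps<1$. There are alternatives in a fixed class $\cP(B,\delta)$, with function $e$ of the same order as the original one, such that $\|\Delta\|\sim\eps\,e(n)$ and the power of any test exceeds its null rejection probability by at most $\eps$.
\end{proposition}

\section{Subsampling calibration}\label{cal}

Fix $\alpha\in(0,1)$ and a nondecreasing sequence of integers $g_n\to\infty$ with $g_n^2=o(\log n)$. It may grow as slowly as desired. Let $h$ be either a fixed integer $h\ge2$ or $h=g_n$.
\begin{itemize}
\item[] {\bf Step 1.} Let $\cD_n$ be the set of integers $d$ with $2^{g_n}\le d\le2^{-h}\min_in_i$.
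\item[] {\bf Step 2.} For $d\in\cD_n$, form $d$ disjoint blocks, each with $\lfloor n_i/d\rfloor$ observations from the $i$-th sample for every $i$. Compute $D$ and $\ws$ on the $m$-th block, and call them $D_{d,m}$ and $\ws_{d,m}$.
\item[] {\bf Step 3.} Let $\wq_d$ be the empirical $(1-\alpha)$-quantile of $\|D_{d,m}-D\|/\ws_{d,m}$, $1\le m\le d$.
\item[] {\bf Step 4.} Reject $H_0$ if $T_{k,n}/(n\ws^2)>\wc^{\,2}$, where
\[
\wc=\min\Big\{g_n,\ \max_{d\in\cD_n}\wq_d\Big\}+\frac1h .
\]
\end{itemize}
The test does not reject if $\cD_n$ is empty. We call it $\phi_h$ when $h$ is fixed and $\phi_\infty$ when $h=g_n$. Neither version uses a tail index, a moment bound or a rate of convergence.

For a test and $\eps>0$, let $\cE_\eps$ be the set of $t\ge1$ such that the null rejection probability, for the design at $t$, exceeds $\alpha+\eps$. The logarithmic measure of a set $\cE$ up to $N$ is
\[
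|\cE|_N=\int_{\cE\cap[1,N]}\frac{dt}t .
\]
Its upper logarithmic density is $\limsup_N|\cE|_N/\log N$.

\begin{theorem}\label{main}
Assume that $H_0$ holds.
\begin{itemize}
\item[a)] Under {\bf G} or {\bf S}, the rejection probability of $\phi_\infty$ tends to $\alpha$.
\item[b)] Under {\bf F}, the rejection probability of $\phi_h$ has upper limit at most $\alpha$, for every fixed $h$.
\item[c)] Under {\bf F}, the test $\phi_\infty$ satisfies $|\cE_\eps|_N=O(g_N^2)$ for every $\eps>0$.
\item[d)] If $\E\|X_i\|^r<\infty$ for all $i$ and some $r\in(2,4)$, then, with no other assumption, $\phi_\infty$ satisfies
\[
\limsup_{N\to\infty}\frac{|\cE_\eps|_N}{\log N}\le\frac4r-1\qquad\mbox{for every }\eps>0 .
\]
\end{itemize}
\end{theorem}

The wider validity costs no first-order power in the setting of BRS.

\begin{theorem}\label{power}
a) Under {\bf L}, the power of $\phi_\infty$ tends to $\P(\|W+\Delta_\infty\|^2>c_\alpha)$, where $c_\alpha$ is the $(1-\alpha)$-quantile of $\|W\|^2$. This is the limiting power of the test of BRS. The lower limit of the power of $\phi_h$ is at least this number minus a term that vanishes as $h\to\infty$.

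b) Under the assumptions of Theorem \ref{local}b), the power of $\phi_\infty$ tends to one. So does the power of $\phi_h$ if $h\ge h_0(B,\delta,\alpha,\tau)$.

c) Both tests are consistent against every fixed alternative with finite moments of some order $r>2$.
\end{theorem}

\section{Limits of any calibration}\label{sharp}

The exceptional sets in Theorem \ref{main} are a feature of the problem. It is enough to show this for $\cH=\mathbb R$, since every nontrivial $\cH$ contains a line. Let $p_0$ be the uniform density on $[-\sqrt3,\sqrt3]$. Give the second population a symmetric density $p$ with variance one, and all the others the density $p_0$, so that $H_0$ holds. Let $p^\rho$ be the density of $(1-\rho)^{1/2}X_2$, and put $s(p)^2=\int x^4p$. For an arbitrary test, $\Pi_t(p)$ denotes the rejection probability for the design at $t$ when the second density is $p$.

\begin{theorem}\label{imposs}
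a) Let $2\le r<4$. Suppose that, for every $\gamma\in(0,1/2)$ and every compactly supported $p$,
\[
\inf\{\Pi_t(p^\rho):t^{-\gamma}\le\rho\le1/2\}\to1 .
\]
Then there are a density $p$ with finite $r$-th moment and a set $\cE$ of upper logarithmic density at least $4/r-1$ such that $\Pi_t(p)\to1$ as $t\to\infty$ in $\cE$.

b) Suppose that there are $a,\eps>0$ such that, for every compactly supported $p$,
\[
\liminf_{t\to\infty}\ \inf\{\Pi_t(p^\rho):a\,s(p)\le t^{1/2}\rho\le2a\,s(p)\}>\alpha+2\eps .
\]
Then there is a density $p$ for which {\bf F} holds and $|\cE_\eps|_N\to\infty$.
\end{theorem}

\begin{remark}
Both $\phi_\infty$ and the test of BRS satisfy the hypothesis of a), by Theorem \ref{power}b) and by Remark \ref{fail} with Theorem \ref{local}b). Thus the constant $4/r-1$ is optimal.

Every test with the local power of BRS satisfies the hypothesis of b) for a large $a$, because $c_\alpha\le\tr\Uw/\alpha$ and $\tr\Uw$ is at most a constant times $s(p)^2$. So full local power is incompatible with validity along all sample sizes under {\bf F}. The test $\phi_h$ gives up an arbitrarily small amount of power at each given law. The test $\phi_\infty$ gives up a set of sample sizes whose logarithmic measure grows arbitrarily slowly, and b) shows that this measure cannot always be finite.
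\end{remark}

\section{Conclusions}

The weighted chi-square theory for $T_{k,n}$ ends at condition {\bf G}, but inference based on $T_{k,n}$ does not. A maximum of subsampling quantiles reproduces the known level and local power, and it is exact under regular variation. With a fixed lower bound on the block size, it is valid under a condition on the norms alone. Under a moment of order $r$, the fraction of logarithmic scales on which the level can fail is exactly $4/r-1$.

The level statements are asymptotic and concern a fixed null distribution, on which the exceptional sets depend. We have not studied small samples or the practical choice of $g_n$ and $h$.

\appendix
\section{Appendix}

Let $\xi_{i,j}$ be the copy of $\xi_i$ built from $X_{i,j}$, and put
\[
S=\sum_{i,j}\frac{\tau_i}{n_i}\xi_{i,j},\qquad V^2=\sum_{i,j}\frac{\tau_i^2}{n_i^2}\|\xi_{i,j}\|^2,\qquad v=\sum_i\tr\Gamma_i .
\]
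A design has \emph{order} $t\ge1$ if $\tau_it/2\le n_i\le2\tau_it$ for all $i$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{lemma}\label{upper}
For every design of order $t$,
\[
\E\|D-\Delta\|+\E\ws\le Ce(t),\qquad \E\|D-\Delta-S\|+\E|\ws-V|\le Ct^{-1/2}e(t),
\]
where $C$ depends only on $\tau$ and on an upper bound for $v/e(1)$.
\end{lemma}

\begin{proof}
Split $\xi_{i,j}$ according to whether its norm exceeds $K=K(t)$. We have $\E\xi_i=0$, $tL(K)\le K^2$ and $tM(K)\le K$. Hence, for $m\le2\tau_it$,
\begin{equation}\label{klass}
\E\Big\|\sum_{j\le m}\xi_{i,j}\Big\|\le\{2tL(K)\}^{1/2}+4tM(K)\le6K,\qquad
\E\Big(\sum_{j\le m}\|\xi_{i,j}\|^2\Big)^{1/2}\le4K .
\end{equation}
So $\E\|\overline Y_i\|$, $\E\|S\|$ and $\E V$ are at most $Ce(t)$. Next, $\wG_i-\Gamma_i=\overline Y_i-\overline U_i\otimes\overline U_i$ and $\E\|\overline U_i\|^2=\tr\Gamma_i/n_i$, so that
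\begin{equation}\label{mean}
\E\|D-\Delta-S\|\le Cv/t .
\end{equation}
The operator in braces in the definition of $\ws$ equals
\[
Y_{i,j}-\overline Y_i-(U_{i,j}-\overline U_i)\otimes\overline U_i-\overline U_i\otimes(U_{i,j}-\overline U_i).
\]
By the triangle and Cauchy--Schwarz inequalities,
\[
\E|\ws-V|\le C\sum_i\frac1{n_i}\E\Big\{n_i^{1/2}\|\overline Y_i\|+\|\overline U_i\|\Big(\sum_j\|U_{i,j}\|^2\Big)^{1/2}\Big\}\le C\Big\{\frac{e(t)}{\sqrt t}+\frac vt\Big\}.
\]
Finally, \eqref{mono} gives $v/t\le\{v/e(1)\}\,t^{-1/2}e(t)$.
\end{proof}

We say that $s$ is \emph{$\delta$-regular} if $e(2s)\le2^{-\delta}e(s)$.

\begin{lemma}\label{lower}
a) If $s\in[1,t]$ is $\delta$-regular and the design has order $t$, then
\[
\P\{\ws<c\,(s/t)^{1/2}e(t)\}\le C(s/t+s^{-1/2}),
\]
where $c$ and $C$ depend only on $\delta$, $\tau$ and an upper bound for $v/e(1)$.

b) Under {\bf F}, there is $\delta>0$ such that all large $s$ are $\delta$-regular, and the laws belong to some $\cP(B,\delta)$.

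c) Given $B,\delta,\eps$, there are $c,t_0$ such that $\P\{\ws<c\,e(t)\}\le\eps$ for all laws in $\cP(B,\delta)$ and all designs of order $t\ge t_0$.
\end{lemma}

\begin{proof}
a) Put $K=K(s)$ and $\lambda=2^{-\delta}$, so that $K(2s)\le2\lambda K$. Then
\[
1\ge\frac{2sM(K(2s))}{K(2s)}\ge\frac{sM(2K)}{\lambda K},\qquad
1=s\psi(K)\le\frac{sL(2K)}{K^2}+\frac{sM(2K)}K .
\]
Hence $L(2K)\ge(1-\lambda)K^2/s$. Let $J$ be the sum of those $\|\xi_{i,j}\|^2$ that are at most $4K^2$. Then $\E J\ge(1-\lambda)K^2t/(2s)$ and $\operatorname{Var}J\le4K^2\E J$, so $\P(J<\E J/2)\le Cs/t$. Outside this event,
\[
V^2\ge\frac J{4t^2}\ge\frac{1-\lambda}{16}\,\frac st\,e(s)^2\ge\frac{1-\lambda}{16}\,\frac st\,e(t)^2 .
\]
By Lemma \ref{upper} and Markov's inequality, $|\ws-V|$ exceeds half the resulting lower bound for $V$ with probability at most $Cs^{-1/2}$.

b) By {\bf F}, there is $w\in(0,1)$ with $sL(K)/K^2\ge w$ for all large $s$. Then
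\[
\psi(2K)\le\frac{L(K)}{4K^2}+\frac{M(K)}{2K}\le\frac{1-w/2}{2s}.
\]
With $\lambda^2=1-w/2$, we get $\psi(2\lambda K)\le\lambda^{-2}\psi(2K)\le1/(2s)$, that is, $e(2s)\le\lambda e(s)$. Iterating this inequality and using \eqref{mono} gives membership in a class $\cP(B,\delta)$.

c) Choose $j_0$ with $2^{\delta j_0/2}>B$. For $s\ge1$, one of $s,2s,\dots,2^{j_0-1}s$ is $(\delta/2)$-regular, since otherwise $e(2^{j_0}s)>2^{-\delta j_0/2}e(s)>B2^{-\delta j_0}e(s)$. So, for any integer $l$ and large $t$, we can apply a) at a point $t/2^j$ with $l\le j<l+j_0$. Take first $l$ and then $t_0$ large.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{iff}]
a) We assume only that $L$ is slowly varying, and work along designs with $n_i/t\to\tau_i$ for which the eigenvalues of $\Upsilon(K)/L(K)$, $K=K(t)$, converge to some $\theta_\ell\ge0$. This generality is needed in b). For each $\eps>0$,
\[
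t\P(\|\xi\|>\eps K)\to0,\qquad tM(K)/K\to0,\qquad tL(\eps K)/K^2\to1 .
\]
Splitting at $\eps K$ and letting $\eps\to0$ shows that $t\E[\|\xi\|^4;\|\xi\|\le K]/K^4\to0$.

Let $\eta_{i,j}$ be the centred version of $\tau_i\,\xi_{i,j}1\{\|\xi_{i,j}\|\le K\}/\{n_ie(t)\}$. Then $S/e(t)=\sum\eta_{i,j}+o_\P(1)$ and $\sum\E\|\eta_{i,j}\|^4\to0$. The covariance operator of $\sum\eta_{i,j}$ differs from $\Upsilon(K)/L(K)$ by $o(1)$ in trace norm. Write $\lambda_\ell$ for its ordered eigenvalues, so that $\lambda_\ell\to\theta_\ell$ and $\sum_\ell\lambda_\ell\to1$.

By Lyapunov's theorem, the squared norm of the projection of $\sum\eta_{i,j}$ on the first $l$ eigenvectors converges in law to $\sum_{\ell\le l}\theta_\ell Z_\ell^2$. The squared norm of the remainder has mean tending to $1-\sum_{\ell\le l}\theta_\ell$. Its variance is at most
\[
2\sum_{\ell>l}\lambda_\ell^2+\sum_{i,j}\E\|\eta_{i,j}\|^4\le2/l+o(1).
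\]
Letting $l\to\infty$ gives $\|S\|^2/e(t)^2\cd Q_\theta$. With probability tending to one, no $\|\xi_{i,j}\|$ exceeds $K$. The truncated version of $V^2/e(t)^2$ has mean tending to one and variance tending to zero. Lemma \ref{upper} completes the proof.

b) Let $\Sigma_t=\sum_{i,j}\xi_{i,j}$ for the design at $t$, and $a_t=t(b_t/n)^{1/2}$. By \eqref{mean} and $\tau_it/n_i=1+O(1/t)$, we have $tD=\Sigma_t+O_\P(1)$. A tilde will denote symmetrization by an independent copy. Some linear functional of some $\xi_i$ is nondegenerate, so $\|\widetilde\Sigma_t\|\cp\infty$. Therefore $a_t\to\infty$ and $\|\Sigma_t\|/a_t\cd\sqrt Q$. Since $\Sigma_{t+1}-\Sigma_t=O_\P(1)$, convergence of types gives $a_{t+1}/a_t\to1$.

We first bound the growth of $a_t$ from below. As $Q$ is nondegenerate, there is $c_0>0$ with $\P(\|\widetilde\Sigma_t\|>c_0a_t)\ge c_0$ for large $t$. For an integer $l$, $\widetilde\Sigma_t$ is the sum of $l$ independent copies of $\widetilde\Sigma_{t/l}$ and an independent symmetric remainder. For large $l$ and $t$, with probability at least $1/2$, at least $c_0l/2$ of the copies have norm above $c_0a_{t/l}$. For independent random signs $\epsilon_j$ and fixed vectors $x_j$, $\E\|\sum\epsilon_jx_j\|^4\le3(\sum\|x_j\|^2)^2$. The Paley--Zygmund inequality then gives
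\[
\P\big(\|\widetilde\Sigma_t\|^2\ge c_0^3\,l\,a_{t/l}^2/4\big)\ge1/24 .
\]
Since $\|\widetilde\Sigma_t\|/a_t$ is bounded in probability, $a_t\ge c\sqrt l\,a_{t/l}$ for large $t$, with $c$ independent of $l$.

Now fix $\eps>0$ and take maxima over the design at $t/l$. By L\'evy's inequality,
\[
\limsup_t\P\big(\max\|\widetilde\xi_{i,j}\|>\eps a_t\big)\le4\limsup_t\P(\|\Sigma_{t/l}\|>\eps a_t/2)\le4\P(Q\ge c^2\eps^2l/4).
\]
The last term is $o(1/l)$, because $\E Q<\infty$. By independence,
\[
\limsup_t\,\frac tl\sum_i\tau_i\P(\|\widetilde\xi_i\|>\eps a_t)=o(1/l).
\]
Multiply by $l$ and let $l\to\infty$. Since $\P(\|\xi_i\|>2x)\le2\P(\|\widetilde\xi_i\|>x)$ for large $x$, we obtain $t\P(\|\xi\|>a_t)\to0$.

If $tL(a_t)/a_t^2\to0$ along a subsequence, truncation at $a_t$ shows that $\Sigma_t/a_t$ is within $o_\P(1)$ of a deterministic vector, and $Q$ would be degenerate. So $L(a_t)\ge ca_t^2/t$ for large $t$. For large $x$, take an integer $t$ with $a_t\le x<a_{t+1}$. Then
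\[
\frac{x^2\P(\|\xi\|>x)}{L(x)}\le C\,\frac{a_{t+1}^2}{a_t^2}\,t\P(\|\xi\|>a_t)\to0 ,
\]
so $L$ is slowly varying.

Every sequence $x\to\infty$ has the form $K(t)$, and has a subsequence along which the eigenvalues of $\Upsilon(x)/L(x)$ converge to some $\theta$. By the proof of a) and convergence of types, $Q$ is distributed as a multiple of $Q_\theta$. The multiple is $\E Q$, because $\E Q_\theta=1$. The cumulants $2^{m-1}(m-1)!\sum_\ell\theta_\ell^m$, $m\ge2$, of $Q_\theta$ determine $\theta$. So $\theta$ does not depend on the subsequence, and $\theta_1>0$ since $Q$ is nondegenerate. This is {\bf G}. Finally, $b_t\sim te(t)^2/\E Q$, and the last assertion follows from \eqref{mono}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{stable}]
Choose $a_n$ with $n\P(\|\xi\|>a_n)\to1$. By Karamata's theorem, $K(n)/a_n$ has a finite positive limit. On $\{\|z\|>\eps\}$, the measures $\sum_in_i\P(\xi_i/a_n\in\cdot)$ converge weakly to $\nu$. Hence the points $\xi_{i,j}/a_n$ in that set converge in law to the points $\zeta_j$ in that set. The asymptotics of $M$ give the uniform integrability needed for
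\[
\frac n{a_n}\E[\xi;\|\xi\|>\eps a_n]\to\int_{\|z\|>\eps}z\,d\nu .
\]
The centred sum of the remaining points has second moment at most $CnL(\eps a_n)/a_n^2$, which tends to a constant times $\eps^{2-\beta}$. The same bound holds for the mean of their sum of squared norms. Letting $\eps\to0$ gives $(n/a_n)(S,V)\cd(Z,V_\infty)$. Now use Lemma \ref{upper} and $V_\infty>0$.

By separability, almost surely $\langle\Theta_j,\Theta_l\rangle\ne0$ for some $j<l$. Fix $j<l$, and condition on all the $\Theta_m$ and on the $\omega_m$ with $m>l$. The radii $z_m=\omega_m^{-1/\beta}$, $m\le l$, have a joint density. For any $x$, $\|Z\|^2-x^2V_\infty^2$ is a polynomial in them, in which $z_jz_l$ has coefficient $2\langle\Theta_j,\Theta_l\rangle$. When this coefficient is nonzero, the polynomial vanishes with probability zero. So the limit has no atoms.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{local}]
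Under {\bf L}, $\E\|\xi\|^2$ and $v$ are bounded, and $\E\|\xi\|$ is bounded away from zero by uniform integrability. Since $f(z)\ge z-1$, we have $e(1)\ge\E\|\xi\|/2$. By \eqref{mono}, the laws eventually lie in a class $\cP(B,1/2)$, with $e(t)$ of order $t^{-1/2}$.

Finite-dimensional projections of $\sqrt n\,S$ converge by Lindeberg's theorem. Convergence in trace norm makes the remaining coordinates uniformly small in mean square. So $\sqrt n\,S\cd W$. The weak law for uniformly integrable arrays gives $nV^2\cp\tr\Uw$. Lemma \ref{upper} now yields a). The argument also applies to $D-\Delta$ and $\ws$ computed on subsamples whose sizes tend to infinity with limiting proportions $\tau_i$.

Part b) follows from the first bound of Lemma \ref{upper}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{rate}]
Let $K=K(n)$, $\pi=\eps/n$, and let $u$ be a unit vector. With probability $\pi$, replace $X_2$ by $\mu_2\pm K^{1/2}u$, with a fair random sign. The law of the data changes by at most $n_2\pi\le\eps$ in total variation. The mean is unchanged, and $\|\Delta\|=\pi\|Ku\otimes u-\Gamma_2\|\sim\eps e(n)$.

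Let a prime refer to the new laws. When there is no replacement, $\|\xi_2'-\xi_2\|\le Ce(n)$. Otherwise, $\|\xi_2'\|\le CK$. Since $f(y+z)\le4f(y)+4f(z)$,
\[
\psi'(x)\le4\psi(x)+\frac{Ce(n)^2}{x^2}+\frac Cnf(K/x),\qquad(1-\pi)\psi(x)\le4\psi'(x)+\frac{Ce(n)^2}{x^2}.
\]
From $f(yz)\ge f(y)f(z)$ we get $f(K/x)/n\le\psi(x)$. Also, $e(n)^2/x^2=o(\psi(x))$ uniformly in $x\ge K(1)$. So $\psi'/\psi$ lies in a fixed interval $[1/C,C]$ on $[K(1),\infty)$ for large $n$. As $x\psi'(x)$ is nonincreasing, $e'/e$ lies in the same interval on $[1,\infty)$. The traces stay bounded, and Lemma \ref{lower}b) concludes the proof.
\end{proof}

Let $R_d$ and $\ws_d$ stand for $R$ and $\ws$ computed on one of the $d$ blocks.

\begin{lemma}\label{quant}
Fix $x\ge0$ and $y,\eps>0$, and consider the implications
\begin{align}
\P(R_d<x)\le1-\alpha-2\eps&\ \Longrightarrow\ \wq_d\ge x-y,\label{imp1}\\
\P(R_d>x)\le\alpha-2\eps&\ \Longrightarrow\ \wq_d\le x+y.\label{imp2}
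\end{align}
a) If $w>0$ and $\P(\ws_d<w)\le\eps$, each of them fails with probability at most $\exp(-2d\eps^2)+\P(\|D-\Delta\|>wy)$.

b) If the laws stay in $\cP(B,\delta)$ and $h\ge h_0(B,\delta,\eps,\tau)$, then, with probability tending to one, both hold for all $d\in\cD_n$.
\end{lemma}

\begin{proof}
a) Under the premise of \eqref{imp1}, a block has $R_d<x$ or $\ws_d<w$ with probability at most $1-\alpha-\eps$. The blocks are independent. By Hoeffding's inequality, the fraction of such blocks is below $1-\alpha$, except with probability $\exp(-2d\eps^2)$. If $\|D-\Delta\|\le wy$, all the other blocks satisfy $\|D_{d,m}-D\|/\ws_{d,m}\ge x-y$, so $\wq_d\ge x-y$. The proof for \eqref{imp2} is symmetric.

b) For large $n$, the block design has order $n/d\ge2^h$. By Lemma \ref{lower}c), we may take $w=c\,e(n/d)$, which is at least $c\,2^{\delta g_n}e(n)/B$. By Lemma \ref{upper}, the event $\|D-\Delta\|\le wy$ holds for all $d\in\cD_n$ with probability tending to one. Moreover, $\sum_{d\ge2^{g_n}}\exp(-2d\eps^2)\to0$.
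\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Throughout, $\eps>0$ is small.

a) Let $H$ be the limiting distribution function of $R$. It is continuous by Theorem \ref{iff} and Proposition \ref{stable}. These results hold along any sequence of designs with limiting proportions $\tau_i$. A subsequence argument therefore shows that, for large $h$ and $n$, the distribution function of $R_d$ is uniformly within $\eps$ of $H$ for all $d\in\cD_n$. Choose $x_\pm$ with $H(x_\pm)=1-\alpha\pm3\eps$. By Lemmas \ref{lower}b) and \ref{quant}b), for every $y>0$,
\begin{equation}\label{sandwich}
\P\big(x_--y\le\wc\le x_++y+1/h\big)\to1 .
\end{equation}
Take $h=g_n$, and let $y$ and then $\eps$ tend to zero. This gives $\P(R>\wc)\to\alpha$.

\smallskip
In the rest of the proof, $R^{(t)}$ is $R$ for the design at $t$, and $q_t$ is its smallest $(1-\alpha-2\eps)$-quantile. Thus
\begin{equation}\label{qt}
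\P(R^{(t)}<q_t)\le1-\alpha-2\eps,\qquad\P(R^{(t)}>q_t)\le\alpha+2\eps .
\end{equation}

b) By Lemmas \ref{upper} and \ref{lower}, $q^*=\limsup_tq_t$ is finite. Choose a large $s$ such that $q_s>q^*-1/(4h)$, $\min_i\lfloor\tau_is\rfloor\ge2^h$, and $\P(\ws<w)\le\eps$ for the design at $s$ and some $w>0$. Increasing $s$ slightly without changing the design, we may assume that no $\tau_is$ is an integer.

Let $d=\lfloor n/s\rfloor$. Then $n_i/d\to\tau_is$. So, for large $n$, we have $d\in\cD_n$, and the blocks have exactly the design at $s$. Apply Lemma \ref{quant}a) with $x=q_s$ and $y=1/(4h)$. Since $\|D-\Delta\|\cp0$, we get
\[
\P\{\wc\ge q^*+1/(2h)\}\to1 .
\]

It remains to compare $R$ with $R^{(n)}$, computed from the same sequences of observations. The two designs differ by $o(n)$ observations. By \eqref{mono}, $K(\gamma n)\le\gamma^{1/2}K(n)$ for $\gamma\le1$. So \eqref{klass} shows that their values of $S$, and of $V$, differ by $o_\P(e(n))$. Lemmas \ref{upper} and \ref{lower} then give $R-R^{(n)}\cp0$. Hence
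\[
\limsup_n\P(R>\wc)\le\limsup_n\P\{R^{(n)}>q^*+1/(4h)\}\le\alpha+2\eps .
\]

c) and d) \emph{Scales with bounded quantiles.} Fix $\delta\in(0,1/2)$. By Lemma \ref{lower}a), there are an integer $l$ and constants $t_0\ge2^l$ and $c_1>0$ with the following property. If $t\ge t_0$ and $t/2^l$ is $\delta$-regular, then
\begin{equation}\label{good}
\P\{\ws<c_1e(t)\}\le\eps\qquad\mbox{for the design at }t .
\end{equation}
Call such a $t$ \emph{good}. By Lemma \ref{upper} and Markov's inequality, there is a constant $\bar q$ with $q_t\le\bar q$ for all good $t$.

\emph{Most good scales are covered by a smaller one.} Let $N$ be a large integer, $g=g_N$ and $t_1=2^g/\min_i\tau_i$. For $u\in[0,1)$, consider the chain $\{2^{u+j}:j\ge0\}$. Cover $[0,\bar q]$ by $O(g)$ disjoint intervals of length at most $1/(2g)$. Sort the good points of the chain in $[t_1,N]$ into classes, according to the interval containing $q_t$. Discard the $g$ smallest points of each class, which removes $O(g^2)$ points in all.

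Let $t$ be a remaining point and $s$ the smallest point of its class. Then $d=t/s$ is an integer and $d\ge2^g$. Since $\lfloor\lfloor\tau_it\rfloor/d\rfloor=\lfloor\tau_is\rfloor\ge2^g$ and $g_n\le g$, we have $d\in\cD_n$ for the design at $t$, and the blocks have the design at $s$. The chain contains at least $g$ good points in $[s,t)$. Hence, by \eqref{mono},
\[
e(t)\le e(t/2^l)\le2^{-\delta g}e(s/2^l)\le2^{l/2-\delta g}e(s).
\]
Apply Lemma \ref{quant}a) with $x=q_s$, $y=1/(2g)$ and $w=c_1e(s)$, using \eqref{qt}, \eqref{good} and Lemma \ref{upper}. Since $q_s\ge q_t-1/(2g)$,
\[
\P(\wq_d<q_t-1/g)\le\exp(-2^{g+1}\eps^2)+Cg\,2^{-\delta g}\le\eps
\]
for large $N$. Also $\bar q\le g_n\le g$ for large $N$, because $t\ge t_1\to\infty$. Therefore $\P(\wc<q_t)\le\eps$, and \eqref{qt} shows that $t\notin\cE_{3\eps}$.

Let $m_u$ be the number of points of the chain in $[1,N]$ that are not $\delta$-regular. The chain has $O(g)$ points below $t_1$. So it has at most $m_u+Cg^2$ points in $\cE_{3\eps}\cap[1,N]$, with $C$ independent of $u$ and $N$. Integrating over $u$,
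\begin{equation}\label{count}
|\cE_{3\eps}|_N\le(\log2)\sup_um_u+Cg_N^2 .
\end{equation}

\emph{Counting the irregular scales.} Under {\bf F}, take $\delta$ as in Lemma \ref{lower}b), reduced if necessary. Then $\sup_um_u=O(1)$, and c) follows.

Under the assumption of d), $\E\|\xi\|^{r/2}<\infty$. Since $f(z)\le z^{r/2}$, we have $1\le t\,\E\|\xi\|^{r/2}/K(t)^{r/2}$, that is, $e(t)\le Ct^{2/r-1}$. Let $J\le1+\log_2N$ be the number of points of the chain in $[1,N]$. Doubling an irregular point divides $e$ by less than $2^\delta$. Doubling any point divides it by at most $2^{1/2}$. Hence
\[
2^{-\delta m_u-(J-m_u)/2}\,e(2)\le e(2^{u+J})\le C\,2^{-J(1-2/r)} ,
\]
which gives $m_u\le(4/r-1+2\delta)J+C$. Insert this in \eqref{count}, use $g_N^2=o(\log N)$, and let $\delta\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{power}]
a) By the proof of Theorem \ref{local}, the laws lie in a class $\cP(B,1/2)$, and $R_d^2$ converges in law to $\|W\|^2/\tr\Uw$ when $n$ and the block sizes tend to infinity. So \eqref{sandwich} holds for large $h$, by the same proof. The limiting distribution function is continuous and strictly increasing on $(0,\infty)$. Thus $x_\pm^2\to c_\alpha/\tr\Uw$ as $\eps\to0$. Both claims follow from Theorem \ref{local}a), since $\|W+\Delta_\infty\|^2$ has no atoms.

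b) Take $\eps=\alpha/4$. By Lemmas \ref{upper} and \ref{lower}c), there is $x$ such that $\P(R_d>x)\le\alpha/2$ for all $d\in\cD_n$, when $h\ge h_0$ and $n$ is large. Lemma \ref{quant}b) gives $\wc=O_\P(1)$, and Theorem \ref{local}b) applies.

c) We may assume $r<4$. Then $\wc\,\ws=O_\P(g_nn^{2/r-1})=o_\P(1)$, while $\|D\|\cp\|\Delta\|>0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{imposs}]
The symmetric densities with variance one and finite $r$-th moment form a complete metric space for the distance $\int(1+|x|^r)|p-p'|$. Dilations act continuously for this distance, and the compactly supported densities are dense. Let $X_0$ have density $p_0$, and let $p_{0,b}$ be the density of $bX_0$. For $0<\pi\le\rho<1$, define
\[
p[\pi,\rho]=(1-\pi)p^\rho+\pi\,p_{0,b},\qquad\mbox{where }\pi b^2=\pi+\rho-\pi\rho\in[\rho,2\rho].
\]
This density has variance one, so it satisfies $H_0$. It tends to $p$ when $\rho$ and $\pi b^r$ tend to zero. Moreover,
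\begin{equation}\label{tv}
\Pi_t(p[\pi,\rho])\ge\Pi_t(p^\rho)-t\pi .
\end{equation}

a) Put $\kappa=2-4/r$. For integers $j$ with $\kappa+1/j<1$, let $O_j$ be the set of $p$ such that, for some $N\ge j^j$,
\[
\Pi_t(p)>1-1/j\qquad\mbox{for all }t\in[N^{\kappa+1/j},N].
\]
Each such interval involves finitely many designs, so $O_j$ is open.

To see that $O_j$ is dense, fix a compactly supported $p$, and take $\pi=1/(2jN)$ and $\rho=\pi^{1-2/r}/\log N$. Then
\[
\pi b^r\le\pi^{1-r/2}(2\rho)^{r/2}=(2/\log N)^{r/2},
\]
so $p[\pi,\rho]\to p$ as $N\to\infty$. Let $\gamma=\{\kappa+1/(2j)\}/\{2(\kappa+1/j)\}<1/2$. For $t\ge N^{\kappa+1/j}$ and large $N$,
\[
t^{-\gamma}\le N^{-\kappa/2-1/(4j)}\le\rho\le1/2 .
\]
The hypothesis and \eqref{tv} give $p[\pi,\rho]\in O_j$ for large $N$.

By Baire's theorem, some $p$ lies in every $O_j$. The union $\cE$ of the corresponding intervals has upper logarithmic density at least $1-\kappa=4/r-1$, and $\Pi_t(p)\to1$ along it.

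b) Use the distance with $r=2$. Start from $p_0$ and $N_0=\pi_0=b_0=1$. Given the compactly supported density $p_j$, put
\[
p_{j+1}=p_j[\pi_{j+1},\rho_{j+1}],\qquad\pi_{j+1}=\frac\eps{2N_{j+1}},\qquad\rho_{j+1}=\frac{2a\,s(p_j)}{N_{j+1}^{1/2}},
\]
and let $b_{j+1}$ be the corresponding value of $b$. By the hypothesis and \eqref{tv}, we can take $N_{j+1}>4N_j$ so large that the following hold:
\begin{itemize}
\item[(i)] $\Pi_t(p_{j+1})>\alpha+3\eps/2$ for all $t\in[N_{j+1}/4,N_{j+1}]$;
\item[(ii)] the distance from $p_{j+1}$ to $p_j$ is at most $2^{-j}\eps/(4N_j)$;
\item[(iii)] $\pi_{j+1}\le\rho_{j+1}\le2^{-j-2}$, $\ b_{j+1}\ge2b_j$ and $\pi_{j+1}b_{j+1}^2\le\pi_jb_j^2/2$.
\end{itemize}
By (ii), the $p_j$ converge to a density $p$ at distance at most $\eps/(2N_j)$ from $p_j$. By (i), $\cE_\eps$ contains all the disjoint intervals $[N_j/4,N_j]$, $j\ge1$. So $|\cE_\eps|_N\to\infty$.

It remains to check \eqref{scalar}. By (iii), $p=\sum_j\pi_j'\,p_{0,b_j'}$ with $\pi_j/2\le\pi_j'\le\pi_j$ and $b_j^2/2\le b_j'^2\le b_j^2$. Furthermore,
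\[
s(p_j)^2\le C\sum_{l\le j}\pi_lb_l^4,\qquad\pi_{j+1}b_{j+1}^4\le\frac{4\rho_{j+1}^2}{\pi_{j+1}}=\frac{32a^2}\eps\,s(p_j)^2 .
\]
For $2b_j\le x<2b_{j+1}$, the components with index $l\le j$ are supported in $[-x,x]$. Hence
\[
x^2\int_{|y|>x}y^2p\le8\pi_{j+1}b_{j+1}^4\le C\sum_{l\le j}\pi_lb_l^4\le C\int_{|y|\le x}y^4p .
\]
The other populations are bounded, so {\bf F} holds by Remark \ref{cond}c).
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Andrews, D. W. K. and Guggenberger, P. (2009). Hybrid and size-corrected subsampling methods. \textsl{Econometrica}, 77, 721--762.
\item Athreya, K. B. (1987). Bootstrap of the mean in the infinite variance case. \textsl{Ann. Statist.}, 15, 724--731.
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \textsl{Ann. Math. Statist.}, 27, 1115--1122.
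\item Berkes, I. and Dehling, H. (1993). Some limit theorems in log density. \textsl{Ann. Probab.}, 21, 1640--1670.
\item Blanchet, J., Glynn, P. and Yang, W. (2026). Extending subsampling to sequential stopping. arXiv:2609.00717.
\item Boente, G., Rodriguez, D. and Sued, M. (2014). Testing equality between several populations covariance operators. arXiv:1404.7080.
\item Boente, G., Rodriguez, D. and Sued, M. (2019). The spatial sign covariance operator: asymptotic results and applications. \textsl{J. Multivariate Anal.}, 170, 115--128.
\item Dang, T., Lee, J. C. H., Song, M. and Valiant, P. (2023). Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. arXiv:2311.12784.
\item Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. \textsl{Ann. Statist.}, 22, 106--117.
\item Feller, W. (1967). On regular variation and local limit theorems. \textsl{Proc. Fifth Berkeley Symp.}, II(1), 373--388.
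\item Feller, W. (1971). \textsl{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\item Frederiksen, J. F., Matsui, M. and Pedersen, R. S. (2026). Heavy tails and predictive ability testing. arXiv:2605.16866.
\item Fremdt, S., Steinebach, J. G., Horv\'ath, L. and Kokoszka, P. (2013). Testing the equality of covariance operators in functional samples. \textsl{Scand. J. Statist.}, 40, 138--152.
\item Gin\'e, E. and Mason, D. M. (1998). On the LIL for self-normalized sums of IID random variables. \textsl{J. Theoret. Probab.}, 11, 351--370.
\item Griffin, P. S. (2002). Tightness of the Student $t$-statistic. \textsl{Electron. Commun. Probab.}, 7.
\item Guo, J., Zhou, B. and Zhang, J.-T. (2019). New tests for equality of several covariance functions for functional data. \textsl{J. Amer. Statist. Assoc.}, 114, 1251--1263.
\item Klass, M. J. (1980). Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. \textsl{Ann. Probab.}, 8, 350--367.
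\item Kokoszka, P., Stoev, S. and Xiong, Q. (2019). Principal components analysis of regularly varying functions. \textsl{Bernoulli}, 25, 3864--3882.
\item Kraus, D. and Panaretos, V. M. (2012). Dispersion operators and resistant second-order functional data analysis. \textsl{Biometrika}, 99, 813--832.
\item Kuelbs, J. and Mandrekar, V. (1974). Domains of attraction of stable measures on a Hilbert space. \textsl{Studia Math.}, 50, 149--162.
\item LePage, R., Woodroofe, M. and Zinn, J. (1981). Convergence to a stable distribution via order statistics. \textsl{Ann. Probab.}, 9, 624--632.
\item Panaretos, V. M., Kraus, D. and Maddocks, J. H. (2010). Second-order comparison of Gaussian random functions and the geometry of DNA minicircles. \textsl{J. Amer. Statist. Assoc.}, 105, 670--682.
\item Paparoditis, E. and Sapatinas, T. (2016). Bootstrap-based testing of equality of mean functions or equality of covariance operators for functional data. \textsl{Biometrika}, 103, 727--733.
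\item Pigoli, D., Aston, J. A. D., Dryden, I. L. and Secchi, P. (2014). Distances and inference for covariance operators. \textsl{Biometrika}, 101, 409--422.
\item Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \textsl{Ann. Statist.}, 22, 2031--2050.
\item Romano, J. P. and Wolf, M. (1999). Subsampling inference for the mean in the heavy-tailed case. \textsl{Metrika}, 50, 55--69.
\item Shu, H. and Zhu, T. (2026). High-dimensional two-sample covariance testing with null-preserving transformations. arXiv:2610.11249.
\end{list}}

\end{document}
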